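# Limits of Statistical Component Separation for Maximum Entropy Textures in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical component separation estimates descriptors of a signal by matching those of a noisy mixture. A particularly favorable case is that of a signal drawn from the maximum entropy model of the descriptors: there are as many equations as unknowns, and the descriptors are sufficient statistics when there is no noise. We show that the method can fail even then. We consider wavelet phase harmonic statistics built on bump-steerable wavelets, with at least three scales and four orientations, truncated at the Nyquist frequency. The noise is any stationary Gaussian process with a regular spectrum that reaches every passband. For every large number of pixels $M$, we exhibit two log-concave maximum entropy textures whose noisy statistics have exactly the same expectation, while their clean statistics differ by an amount independent of $M$. Hence no estimator that only reads the noisy statistics, at a precision proportional to $M^{-1/2}$, is uniformly consistent. Maximum likelihood is uniformly consistent on the same family. The failure comes from the overlap of the passbands, which lets the noise reverse the sign of a Jacobian determinant. Our textures are narrowband, and our constants are not explicit.

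## 1 Introduction

Statistical component separation methods recover summary statistics of a signal from a contaminated observation. They were developed for astrophysical data (Régaldo-Saint Blancard et al., 2021; Delouis et al., 2022) and remain in active use (Sinha et al., 2026). Régaldo-Saint Blancard & Eickenberg (2024), hereafter RE24, began their formal study. They showed that the method gives a relevant estimate of the power spectrum, and reported good numerical results for wavelet phase harmonic (WPH) statistics. In their App. B, they proposed a comparison with maximum likelihood under a maximum entropy model, and left it open because the likelihood is intractable.

**Problem.** An image $y=x_0+\epsilon_0$ with $M$ pixels is observed, and the law of the noise is known. Given a representation $\phi$, the method estimates $\phi(x_0)$ by minimizing

$$\mathcal L(x)=\mathbb E_{\epsilon}\,\|\phi(x+\epsilon)-\phi(y)\|^2. \tag{1}$$

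This loss involves $y$ only through $\phi(y)$. We grant the method the knowledge that $x_0$ follows a maximum entropy model for $\phi$, and we ask whether $\phi(y)$ then determines $\phi(x_0)$ for large images.

Theorem 4.2 gives a negative answer for WPH statistics with bump-steerable wavelets truncated at the Nyquist frequency. It covers $J\ge3$ scales and $L\ge4$ orientations, including the values $J=7$, $L=4$ of RE24. It holds for white, pink and blue Gaussian noise of any amplitude. Proposition 4.3 shows that maximum likelihood succeeds on the same textures.

**Related work.** Maximum entropy texture models go back to Zhu et al. (1998). Their wavelet versions are studied by Bruna & Mallat (2019) and Zhang & Mallat (2021). Pierre et al. (2026) use scattering statistics for Bayesian inverse problems. Zhao & Simoncelli (2026) note that such families are generally not closed under the addition of noise, which does not decide identifiability.

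Injectivity of the map from parameters to expected summaries is a standing assumption in simulation-based inference (Gouriéroux et al., 1993; Frazier et al., 2018). It can fail for poorly chosen summaries, and Shalizi (2021) proposes to secure it with $2d+1$ random features for $d$ parameters. Here the summaries are the sufficient statistics of the clean model. We know of no earlier result deciding the question for WPH statistics.

Our tools are classical: total positivity (Karlin, 1968), the generator form of Stein's method (Barbour, 1990), and the Brouwer degree. Proposition 4.3 is included for comparison. It is in the spirit of Comets & Gidas (1992) and follows the usual testing and bracketing argument (Wong & Shen, 1995).

**Outline.** Sect. 2 computes the Jacobian of the noisy statistics at Gaussian textures. Sect. 3 shows that its determinant can be negative. Sect. 4 derives the lower bound and compares it with maximum likelihood. Sect. 5 concludes. Proofs are in App. A.

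**Notations.** Images are real, square and periodic, and $\langle\cdot\rangle$ is the average over pixels $u$. For a function of the frequency, $\int f$ is its mean over $(-\pi,\pi)^2$, and $\int_Mf$ is its mean over the discrete Fourier grid. We set $\mathcal V(t)=\prod_{i<j}(t_j-t_i)$ and $\operatorname{sg}z=z/|z|$, with $\operatorname{sg}0=0$. Positive constants $c,C$ never depend on $M$, and $f\asymp f'$ means $cf'\le f\le Cf'$.

## 2 An Analytical Look at Gaussian Textures

### 2.1 Setting

**Filters.** A bank $\psi_1,\dots,\psi_N$ is given by bounded continuous responses $\hat\psi_i$ on $(-\pi,\pi)^2$. They are sampled on the Fourier grid and set to zero on the Nyquist lines. Let

$$g_i(\omega)=|\hat\psi_i(\omega)|^2+|\hat\psi_i(-\omega)|^2,\qquad g=\sum_ig_i.$$

We make two assumptions throughout.

- **(B)** The filters are analytic: $\hat\psi_i(\omega)\hat\psi_i(-\omega)=0$. The $g_i$ are linearly independent, and the boundary of $\{g>0\}$ has measure zero.
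- **(N)** The noise is centered, stationary, Gaussian and independent of the signal. Its spectrum $\Sigma$ is such that $g\Sigma$ is bounded and almost everywhere continuous, and $\nu_i=\frac12\int g_i\Sigma>0$ for all $i$.

We project all images on the space $H$ spanned by the Fourier modes where $g>0$, and set all spectral densities to zero elsewhere.

**Representation.** With $z_i(x)=x\star\psi_i$, let $\phi$ collect

$$S_i=\langle|z_i|^2\rangle,\qquad A_i=\langle|z_i|\rangle,\qquad C_{ij}=\langle|z_i|\,\overline{z_j}\rangle,$$

viewed as a real vector. These are the WPH statistics of RE24 written as plain spatial averages: $S^{11}_i=S_i$, $S^{00}_i=S_i-A_i^2$, $S_i^{01}=C_{ii}$ and $C^{01}_{ij}=C_{ij}$. We write $\phi^e=(S,A)\in\mathbb R^{2N}$ for the even part.

**Textures.** For $\theta=(a,b)\in\mathbb R^{2N}$, let $P_a=\sum_ia_ig_i$. We call $\theta$ *admissible* if $P_a\ge cg$ for some $c>0$. We then define on $H$

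$$p_\theta(x)=\mathcal Z_\theta^{-1}\exp\big(-M\,\theta\cdot\phi^e(x)\big).$$

By Gibbs' inequality, $p_\theta$ has maximum entropy among densities with the same expectation of $\phi$. The set of admissible parameters with all $b_i\ge0$ is denoted by $\Theta_+$. Its textures are log-concave. For $b=0$, the texture is Gaussian with spectrum $1/P_a$.

The laws of the signal and of the noise are even, so every $C_{ij}$ has mean zero, with or without noise. The question therefore concerns the map

$$\Psi_\sigma(\theta)=\mathbb E_{x\sim p_\theta,\,\epsilon}\;\phi^e(x+\sigma\epsilon).$$

The observation corresponds to $\sigma=1$ and the clean signal to $\sigma=0$.

### 2.2 Mean moduli lead to a nonsymmetric determinant

The noise adds a known constant to the expectation of each $S_i$. This is why the power spectrum can be recovered. To study the mean moduli $A_i$, we fix an admissible $\theta_0=(a,0)$ and consider

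$$D_\sigma=-\nabla\Psi_\sigma(\theta_0)=M\operatorname{Cov}\big(\phi^e(x+\sigma\epsilon),\phi^e(x)\big).$$

Let $v_i$ and $v_i'$ be the variances of $z_i(x)[0]$ and $z_i(x+\sigma\epsilon)[0]$. Define

$$R_{ij}(u)=\mathbb E\,z_i(x)[u]\,\overline{z_j(x)[0]},\qquad \tilde R_{ij}(u)=\mathbb E\,z_i(x)[u]\,z_j(x)[0],$$

and $\Pi_k(r,\tilde r)=\sum_{l=0}^k\binom kl^2|r|^{2l}|\tilde r|^{2k-2l}$.

**Proposition 2.1.** *There are universal weights $w_k>0$ with $\sum_kkw_k<\infty$ such that, for large $M$,*

$$\det D_\sigma=\det G\cdot\det\mathcal K\cdot\prod_i\sqrt{v_iv_i'},$$

*where $G_{ij}=\frac12\int_Mg_ig_j/P_a^2$ converges to a positive definite matrix, and*

$$\mathcal K_{ij}=\sum_{k\ge2}w_k\sum_u\Pi_k\!\left(\frac{R_{ij}(u)}{\sqrt{v_i'v_j}},\frac{\tilde R_{ij}(u)}{\sqrt{v_i'v_j}}\right).$$

The proof is in App. A.2. If the $g_i$ have disjoint supports, $\mathcal K$ is diagonal with positive entries. Every Gaussian texture is then locally identifiable at every noise level. With overlapping supports, the rows of $\mathcal K$ are normalized by the noisy variances and its columns by the clean ones, so positivity is no longer automatic.

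## 3 Overlapping Passbands and Narrowband Textures

### 3.1 Two spectral peaks lead to a Vandermonde product

The coefficients $a_i$ may be negative, so $P_a$ can nearly vanish inside the passbands.

**Definition.** Let $\pm\omega_0,\pm\omega_1$ be four distinct frequencies near which all $\hat\psi_i$ are Lipschitz and all $g_i$ are positive. Let $d_k(\omega)$ be the distance from $\omega$ to $\{\pm\omega_k\}$. The pair $(\omega_0,\omega_1)$ is *resonant* if there are linear combinations $P^\delta$ of the $g_i$ such that

$$P^\delta\asymp g\,(d_0^2+\delta^2)(d_1^2+\delta), \tag{2}$$

uniformly in $\omega$ and $\delta\in(0,1)$. For such a pair, we set

$$\tau_i=\frac{g_i(\omega_1)}{g_i(\omega_0)},\qquad n_i=\frac{\nu_i}{g_i(\omega_0)}.$$

**Proposition 3.1.** *Assume that a resonant pair satisfies*

$$\mathcal V(\tau)\,\mathcal V(n)<0. \tag{3}$$

*Fix a small enough $\delta$, take $P_a=P^\delta$, and let $\sigma_1=\log(1/\delta)$. There is $c>0$ such that $\det D_0\ge c$ and $\det D_{\sigma_1}\le-c$ for all large $M$.*

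The proof is in App. A.3. Its mechanism is the following. In two dimensions, both peaks contribute an amount of order $\log(1/\delta)$ to the variances. The sharper peak alone controls the long-range correlations. All filters thus respond to the same slowly varying amplitude, and they differ mainly through their variances. The vector $\tau$ orders the clean variances, and $n$ orders the noisy ones. The determinant is negative when these two orders differ by an odd permutation.

### 3.2 Bump-steerable wavelets

Fix a central frequency $k_0>0$, and write $\rho=|\omega|/(2k_0)$ and $\varphi=\arg\omega$. Up to irrelevant normalizations, the bump-steerable wavelets (Mallat et al., 2020) are

$$\hat\psi_{j,\ell}(\omega)=\exp\!\Big(-\frac1{4\cdot2^j\rho\,(1-2^j\rho)}\Big)\,\mathbf 1_{0<2^j\rho<1}\;\max\!\Big(0,\cos\big(\varphi-\tfrac{\pi\ell}L\big)\Big)^{L-1},$$

for $0\le j<J$ and $0\le\ell<L$. They vanish to infinite order at the origin, so every power-law noise satisfies (N).

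**Proposition 3.2.** *For $J\ge3$ and $L\ge4$, the bump-steerable bank satisfies (B). For every noise satisfying (N), it has a resonant pair for which Eq. (3) holds.*

The proof is also in App. A.3. The color of the noise plays no role, because we can change the sign of $\mathcal V(\tau)$ by moving $\omega_1$ alone.

## 4 Statistical Component Separation and Maximum Likelihood

### 4.1 Limit regime for weakly non-Gaussian textures

A change of sign of the Jacobian determinant rules out injectivity at fixed $M$. The resulting ambiguity could still vanish as $M$ grows. The next estimate excludes this.

**Proposition 4.1.** *Fix an admissible $\theta_0=(a,0)$ and $\sigma\ge0$. There are $c,C>0$ such that, for all large $M$ and all $h\in\mathbb R^{2N}$ with $\|h\|\le c$,*

$$\|\Psi_\sigma(\theta_0+h)-\Psi_\sigma(\theta_0)+D_\sigma h\|\le C\|h\|^{3/2}.$$

This proposition and the two results below are proven in App. A.4.

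### 4.2 Two textures with the same noisy statistics

We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the model $x_0\sim p_\theta$, $y=x_0+\epsilon_0$.

**Theorem 4.2.** *Take a bump-steerable bank with $J\ge3$ and $L\ge4$, and any noise satisfying (N). More generally, take any bank and noise satisfying (B) and (N) that admit a resonant pair obeying Eq. (3). There are a compact set $\Theta\subset\Theta_+$ and $c,C>0$ such that, for all large $M$, some $\theta,\theta'\in\Theta$ have the following properties.*

1. *The noisy statistics agree and the clean ones do not:*
$$\mathbb E_\theta\,\phi(y)=\mathbb E_{\theta'}\,\phi(y),\qquad\|\mathbb E_\theta\,\phi(x_0)-\mathbb E_{\theta'}\,\phi(x_0)\|\ge c.$$

2. *If $(x_0,y)\sim\mathbb P_\theta$ and $x'\sim p_{\theta'}$, then $\mathbb E\,\mathcal L(x')\le C/M$. Yet $\|\phi(x')-\phi(x_0)\|\ge c/2$ with probability at least $1-C/M$.*

3. *Let $\zeta$ be an independent standard Gaussian vector. For each $\eta>0$ there is $c_\eta>0$ such that, for large $M$ and every measurable estimator $T$,*
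$$\max_{\vartheta\in\{\theta,\theta'\}}\mathbb P_\vartheta\Big(\big\|T\big(\phi(y)+\eta M^{-1/2}\zeta\big)-\phi(x_0)\big\|\ge c/4\Big)\ge c_\eta .$$

The two textures share their expected power spectrum coefficients, so the error lies in the coefficients $S^{00}$. By item 2, a sample of the wrong texture drives the loss to zero. Restricting the search to maximum entropy textures does not remove such solutions. Item 3 extends the obstruction to other losses based on $\phi(y)$, provided that they do not read it at a precision finer than every multiple of $M^{-1/2}$.

### 4.3 Maximum likelihood is consistent

The missing information is still present in $y$. Let $q_\theta$ be the density of $y$ on $H$.

**Proposition 4.3.** *Assume (B) and (N), and let $\Theta\subset\Theta_+$ be compact. Let $\hat\theta$ maximize $q_\theta(y)$ over $\Theta$, and set $\hat\phi=\mathbb E_{x\sim p_{\hat\theta}}\phi(x)$. For every $\eta>0$,*

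$$\lim_{M\to\infty}\ \sup_{\theta\in\Theta}\ \mathbb P_\theta\big(\|\hat\phi-\phi(x_0)\|\ge\eta\big)=0.$$

## 5 Conclusion

The power spectrum guarantee of RE24 does not extend to the WPH representation considered here, even under its own maximum entropy model and with Gaussian noise. Adding scales or orientations does not restore it. Moment matching and maximum likelihood coincide for clean data, but in noise the former can lose identifiability while the latter remains consistent.

The result has several limits. It is a worst-case statement about narrowband textures, and it does not quantify the error on typical $256\times256$ images. Implementations that periodize the finest wavelets instead of truncating them violate (B) and are not covered. Finally, an algorithm may use $y$ beyond $\phi(y)$, through its initialization or through statistics of the residual $y-x$. Theorem 4.2 does not bound such algorithms. It indicates that a general guarantee for them would have to rest on this additional information.

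## References

- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. D. Barbour. Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 1990.
- J. Bruna, S. Mallat. Multiscale sparse microcanonical models. *Math. Stat. Learn.*, 2019.
- F. Comets, B. Gidas. Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.*, 1992.
- J.-M. Delouis, E. Allys, E. Gauvrit, F. Boulanger. Non-Gaussian modelling and statistical denoising of Planck dust polarisation full-sky maps using scattering transforms. *A&A*, 2022.
- D. Frazier, G. Martin, C. Robert, J. Rousseau. Asymptotic properties of approximate Bayesian computation. *Biometrika*, 2018.
- C. Gouriéroux, A. Monfort, E. Renault. Indirect inference. *J. Appl. Econometrics*, 1993.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
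- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- S. Mallat, S. Zhang, G. Rochette. Phase harmonic correlations and convolutional neural networks. *Inf. Inference*, 2020.
- S. Pierre, E. Allys, P. Richard, R. Soletskyi, A. Tsouros. Bayesian imaging inverse problem with scattering transform. arXiv:2602.05816, 2026.
- B. Régaldo-Saint Blancard, E. Allys, F. Boulanger, F. Levrier, N. Jeffrey. A new approach for the statistical denoising of Planck interstellar dust polarization data. *A&A*, 2021.
- B. Régaldo-Saint Blancard, M. Eickenberg. Statistical component separation for targeted signal recovery in noisy mixtures. *TMLR*, 2024. arXiv:2306.15012.
- C. R. Shalizi. A note on simulation-based inference by matching random features. arXiv:2111.09220, 2021.
- S. Sinha, T. Ghosh, E. Allys, F. Boulanger, J.-M. Delouis. Revealing Galactic dust beneath the cosmic infrared background anisotropies with Wavelet Phase Harmonics. arXiv:2608.25617, 2026.
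- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 1995.
- S. Zhang, S. Mallat. Maximum entropy models from phase harmonic covariances. *Appl. Comput. Harmon. Anal.*, 2021.
- X. Zhao, E. P. Simoncelli. Learning a maximum entropy model for visual textures using diffusion. arXiv:2606.17342, 2026.
- S. C. Zhu, Y. Wu, D. Mumford. Filters, random fields and maximum entropy (FRAME). *Int. J. Comput. Vis.*, 1998.

## A Proofs

### A.1 Preliminaries

We use three known facts.

- **(F1)** Let a density be proportional to $e^{-U}$, with $U-\frac\kappa2\|\cdot\|^2$ convex. Then $\operatorname{Var}F\le\kappa^{-1}\mathbb E\|\nabla F\|^2$. If $F$ is 1-Lipschitz, then $\mathbb P(|F-\mathbb EF|\ge t)\le2e^{-\kappa t^2/2}$ (Bakry et al., 2014).
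- **(F2)** If $\gamma$ is standard Gaussian and $\mu\propto e^{-V}\gamma$, the quadratic Wasserstein distance satisfies $W_2^2(\mu,\gamma)\le\mathbb E_\mu\|\nabla V\|^2$. This combines the inequalities of Gross (1975) and Talagrand (1996).
- **(F3)** For distinct positive $t_i$ and $k_1<\dots<k_N$, the determinant $\det[t_i^{k_l}]$ is nonzero and has the sign of $\mathcal V(t)$ (Karlin, 1968).

**Lemma A.1.** *The following bounds hold uniformly for $\theta$ in a compact subset of $\Theta_+$ and for bounded $\sigma$. First, $\mathbb E|z_i(x+\sigma\epsilon)[u]|^4\le C$. Second, each component of $\phi(x+\sigma\epsilon)$ has variance at most $C/M$. Third, for 1-Lipschitz $f:\mathbb C\to\mathbb R$, the average $\langle f(z_i(x+\sigma\epsilon))\rangle$ deviates from its mean by $t$ or more with probability at most $2e^{-cMt^2}$.*

*Proof.* Using Fourier multipliers, write $x=g^{-1/2}\xi$ and $\epsilon=\Sigma^{1/2}\zeta$, with $\zeta$ standard Gaussian. Since $P_a\ge cg$ and $b\ge0$, the law of $(\xi,\zeta)$ satisfies (F1) with a uniform $\kappa$. It is also even.

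The linear map $(\xi,\zeta)\mapsto z_i(x+\sigma\epsilon)$ has bounded operator norm. Its coordinates are thus centered and uniformly sub-Gaussian, which gives the first claim. The gradient of each component of $M\phi$ has squared norm at most $C(M+\sum_i\|z_i\|^2)$, which gives the second. The average in the third claim is $CM^{-1/2}$-Lipschitz. ∎

### A.2 Proofs of Sect. 2

*Proof of Proposition 2.1.* By (B), each $z_i[u]$ is a circular complex Gaussian variable, with or without noise. For such a variable $Z$ of unit variance, the expansion in Laguerre polynomials reads

$$|Z|=\sum_{k\ge0}c_kL_k(|Z|^2),\qquad c_k=\Gamma(3/2)\,\frac{(-1/2)_k}{k!},$$

where $(\cdot)_k$ is the rising factorial. Set $w_k=c_k^2$. These weights are positive and of order $k^{-3}$.

The variable $L_k(|Z|^2)$ is the Wick product $(-1)^k\,{:}Z^k\bar Z^k{:}/k!$. For two jointly Gaussian variables $Z,Z'$ of this type, Wick's formula gives

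$$\mathbb E\,L_k(|Z|^2)L_{k'}(|Z'|^2)=\mathbf 1_{k=k'}\,\Pi_k\big(\mathbb EZ\overline{Z'},\,\mathbb EZZ'\big).$$

Indeed, there are $\binom kl^2(k!)^2$ pairings in which exactly $l$ copies of $Z$ meet copies of $\overline{Z'}$.

The term $k=1$ in the expansion of $A_i$ is an affine function of $S_i$. We remove it by row and column operations on $D_\sigma$. Different orders are orthogonal, so the resulting matrix is block diagonal. By stationarity, its second block is $(\sqrt{v_i'v_j}\,\mathcal K_{ij})$. Its first block is $M\operatorname{Cov}(S_i(x),S_j(x))=G_{ij}$.

The functions $g_i/P_a$ are Riemann integrable and linearly independent. Hence $G$ converges to a positive definite Gram matrix. ∎

### A.3 Proofs of Sect. 3

#### A.3.1 Proof of Proposition 3.1

Conjugating a filter does not change $\phi^e$. Multiplying it by a nonzero constant multiplies $\det D_\sigma$ by a positive constant. Neither operation changes $\tau$ or $n$. We may therefore assume that $\hat\psi_i(\omega_0)=1$ for all $i$. By (B), all $\hat\psi_i$ then vanish near $-\omega_0$. Moreover, $g_i(\omega_1)=\tau_i$ and $\nu_i=n_i$.

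Let $\Lambda=\log(1/\delta)$, and let $U_0,U_1$ be small fixed discs around $\omega_0,\omega_1$. In Steps 1 to 4, constants are independent of $\delta$, and $M$ is large depending on $\delta$. The finitely many spectral densities involved are Riemann integrable, so bounds on their integrals pass to $\int_M$.

**Step 1: variances.** Let $\Lambda_k=\int_M\mathbf 1_{U_k}/P^\delta$. Eq. (2) gives $\Lambda_0\asymp\Lambda_1\asymp\Lambda$. The function $1/d_k$ is integrable, and $g/P^\delta$ is bounded outside $\pm U_0\cup\pm U_1$. Hence

$$v_i=\tfrac12\int_Mg_i/P^\delta=\Lambda_0+\tau_i\Lambda_1+O(1). \tag{4}$$

For $\sigma=0$ we have $v'=v$. For $\sigma=\sigma_1$ we have

$$v_i'=\Lambda^2n_i+O(\Lambda). \tag{5}$$

Since $\tau_i>0$, in both cases $v_i'\ge v_i\ge\Lambda_0\ge1$ for small $\delta$.

**Step 2: correlations.** Let $s=\mathbf 1_{U_0}/P^\delta$ and $R(u)=\int_Ms(\omega)e^{\mathrm i\omega\cdot u}$. The spectral densities of $R_{ij}$ and $\tilde R_{ij}$ are $\hat\psi_i\overline{\hat\psi_j}/P^\delta$ and $\hat\psi_i(\omega)\hat\psi_j(-\omega)/P^\delta(\omega)$.

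The first differs from $s$ by $O(d_0/(d_0^2+\delta^2))$ on $U_0$ and vanishes on $-U_0$. The second vanishes on $\pm U_0$. Elsewhere both are $O(1/(d_1^2+\delta))$. By Parseval's identity,

$$\sum_u|R|^2=O(\delta^{-2}),\qquad\sum_u\big(|R_{ij}-R|+|\tilde R_{ij}|\big)^2=O(\delta^{-1}). \tag{6}$$

Set $\gamma_k=\sum_u|R(u)|^{2k}=\int_M(s^{*k})^2$, where $*$ is the normalized periodic convolution on the grid. We have $s\ge0$ everywhere, and $s\ge c\delta^{-2}$ within distance $\delta$ of $\omega_0$. So $s^{*k}$ has mass at least $c^k$ within distance $k\delta$ of $k\omega_0$. The Cauchy–Schwarz inequality gives

$$\gamma_k\ge c\,\delta^{-2}\qquad(2\le k\le N+1). \tag{7}$$

**Step 3: a separable approximation.** Let $r=\mathbb EZ\overline{Z'}$ and $\tilde r=\mathbb EZZ'$ for circular variables of unit variance. Then $|r|+|\tilde r|$ is the largest correlation between $\operatorname{Re}(e^{\mathrm i\alpha}Z)$ and $\operatorname{Re}(e^{\mathrm i\beta}Z')$, so it is at most 1. Since $\binom kl^2\le\binom{2k}{2l}$,

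$$|r|^{2k}\le\Pi_k(r,\tilde r)\le(|r|+|\tilde r|)^{2k}.$$

For $\varrho\in[0,1]$ and $e=\big||r|-\varrho\big|+|\tilde r|$, it follows that

$$|\Pi_k(r,\tilde r)-\varrho^{2k}|\le k\,e\,(2\varrho+e).$$

We apply this with $\varrho=|R(u)|/\sqrt{v_i'v_j}$, which is at most 1 because $|R|\le\Lambda_0$. Summing over $u$ and $k$ with Eq. (6) and the Cauchy–Schwarz inequality gives

$$\mathcal K_{ij}=\mathcal K^0_{ij}+O(\delta^{-3/2}),\qquad\mathcal K^0_{ij}=\sum_{k\ge2}w_k\gamma_k\,(v_i'v_j)^{-k}=O(\delta^{-2}).$$

Consequently,

$$\det\mathcal K=\det\mathcal K^0+O(\delta^{-2N+1/2}). \tag{8}$$

**Step 4: the sign.** The Cauchy–Binet formula, applied to partial sums of the convergent series $\mathcal K^0$, yields

$$\det\mathcal K^0=\sum_{2\le k_1<\dots<k_N}\Big(\prod_lw_{k_l}\gamma_{k_l}\Big)\det\big[(v_i')^{-k_l}\big]\det\big[v_j^{-k_l}\big].$$

By Eq. (3), the $\tau_i$ are distinct, and so are the $n_i$. By Eqs. (4) and (5), the entries of $v$ and their pairwise distances lie between $c\Lambda$ and $C\Lambda^2$, and the same holds for $v'$.

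By (F3), every term of the sum has the sign of $\mathcal V(v')\mathcal V(v)$. Keeping only the term $k_l=l+1$ and using Eq. (7), we obtain

$$|\det\mathcal K^0|\ge c\,\delta^{-2N}\,\frac{|\mathcal V(1/v')\,\mathcal V(1/v)|}{\prod_i(v_iv_i')^2}\ge c\,\delta^{-2N}\Lambda^{-C}.$$

For small $\delta$, this is more than twice the error in Eq. (8). The sign is positive for $\sigma=0$. For $\sigma=\sigma_1$, it is the sign of $\mathcal V(n)\mathcal V(\tau)$, which is negative. Fixing $\delta$ and applying Prop. 2.1 concludes the proof. ∎

#### A.3.2 Proof of Proposition 3.2

Let $m=L-1$. We have $g_{j,\ell}=h_j(\rho)\,t_\ell(\varphi)$, where

$$t_\ell=\cos^{2m}(\varphi-\pi\ell/L),\qquad h_j=e^{-\chi(2^j\rho)}\mathbf 1_{0<2^j\rho<1},\qquad\chi(t)=\frac1{2t}+\frac1{2(1-t)}.$$

Let $h=\sum_jh_j$. The function

$$\lambda(t)=t\chi'(t)=-\frac1{2t}+\frac t{2(1-t)^2}$$

is increasing on $(0,1)$, and $\rho\,\partial_\rho\log h_j=-\lambda(2^j\rho)$.

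**Step 1: angles.** We have $\cos^{2m}\varphi=4^{-m}\sum_{|k|\le m}\binom{2m}{m+k}e^{2\mathrm ik\varphi}$. A discrete Fourier transform in $\ell$ sorts these harmonics by the residue of $k$ modulo $L$. Every residue occurs, so the $t_\ell$ are linearly independent. The $h_j$ are also independent, since they decay at different rates at the origin. So the $g_{j,\ell}$ are independent. The rest of (B) is immediate.

Residue 0 shows that $\sum_\ell t_\ell$ is constant, so $g$ is proportional to $h$. Residue 1 shows that the span of the $t_\ell$ contains the real and imaginary parts of $\Gamma(2\varphi)$, where

$$\Gamma(\alpha)=\beta e^{\mathrm i\alpha}+e^{-\mathrm im\alpha},\qquad\beta=\binom{2m}{m+1}\ge\binom{2m}2>m^2.$$

Here we used $m\ge3$. A direct computation gives

$$\operatorname{Im}(\overline{\Gamma'}\Gamma'')=\beta^2-m^3+\beta(m^2-m)\cos(L\alpha)\ge(\beta-m^2)(\beta+m)>0.$$

Also, $\Gamma'$ winds once around the origin because $\beta>m$. Thus $\Gamma$ is a simple convex curve with positive curvature. For any $\varphi_0$, the distance from $\Gamma(2\varphi)$ to the tangent line at $\Gamma(2\varphi_0)$ gives a function

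$$T_{\varphi_0}\in\operatorname{span}(t_\ell),\qquad T_{\varphi_0}(\varphi)\asymp\sin^2(\varphi-\varphi_0). \tag{9}$$

**Step 2: radii.** We claim that there is $\rho_*>0$ such that every $\rho_0\in(0,\rho_*)$ admits a function

$$B_{\rho_0}\in\operatorname{span}(h_j),\qquad B_{\rho_0}(\rho)\asymp h(\rho)(\rho-\rho_0)^2. \tag{10}$$

Consider $f=\sum_{j<J-2}h_j/h_{J-2}$ and $\tilde f=h_{J-1}/h_{J-2}$ as functions of $s=1/\rho>2^{J-2}$. The sum is nonempty since $J\ge3$. The function $f$ is decreasing because $\lambda$ is increasing.

For large $s$, we have $\log(h_j/h_{J-2})=(2^{1-J}-2^{-1-j})s+o(1)$, and the first two derivatives of the remainder also tend to zero. So there is $s_1>2^J$ beyond which

$$f''>0,\qquad\tilde f''>0,\qquad-f'\asymp f,\qquad\tilde f'\asymp\tilde f.$$

In addition, $f\to0$ and $\tilde f\to\infty$.

For $s_0=1/\rho_0>s_1$, set $\alpha=-\tilde f'(s_0)/f'(s_0)>0$ and $F=\alpha f+\tilde f$. On $[s_1,\infty)$, the function $F$ has a unique, nondegenerate minimum at $s_0$. Its value satisfies $F_0\le C\alpha f(s_0)$, with $C$ independent of $s_0$. For large $s_0$, we therefore have $F(s)\ge\alpha f(s_1)\ge2F_0$ for all $s\le s_1$. Hence $1-F_0/F\asymp(\rho-\rho_0)^2$. Define

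$$B_{\rho_0}=\alpha\sum_{j<J-2}h_j-F_0h_{J-2}+h_{J-1}.$$

Where $h_{J-2}>0$, we have $B_{\rho_0}=(F-F_0)h_{J-2}$ and $h\asymp Fh_{J-2}$. Elsewhere $B_{\rho_0}=\alpha h$. This proves Eq. (10). We also require $\rho_*<2^{-J}$ and $2k_0\rho_*<\pi$.

**Step 3: resonance.** Let $\omega_0,\omega_1$ have coordinates $(\rho_0,\varphi_0)$ and $(\rho_1,\varphi_1)$. Assume that the radii are distinct and below $\rho_*$, that the angles are distinct modulo $\pi$, and that no $t_\ell$ vanishes at either angle. The function

$$P^\delta=(B_{\rho_0}+\delta^2h)(T_{\varphi_1}+\delta)+(B_{\rho_1}+\delta h)(T_{\varphi_0}+\delta^2)$$

lies in the span of the $g_{j,\ell}$. By Eqs. (9) and (10), $P^\delta/h\asymp d_0^2+\delta^2$ near $\pm\omega_0$, and $P^\delta/h\asymp d_1^2+\delta$ near $\pm\omega_1$. The continuous function

$$(\rho-\rho_0)^2\sin^2(\varphi-\varphi_1)+(\rho-\rho_1)^2\sin^2(\varphi-\varphi_0)$$

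has no other zero with $\rho\in[0,1]$. Thus $P^\delta\asymp h$ elsewhere, and the pair is resonant.

**Step 4: the sign.** For $i\ne i'$, the function $\nu_ig_{i'}-\nu_{i'}g_i$ is real analytic and not identically zero on $\{0<\rho<\rho_*\}$. We can therefore fix $\omega_0$ in this set such that all $g_i(\omega_0)>0$ and $\mathcal V(n)\ne0$.

The numbers $\beta_\ell=\tan(\varphi_0-\pi\ell/L)$ are distinct, and their maximum $\beta_{\max}$ is positive. Fix $\rho_1\in(\rho_0,\rho_*)$, and let $\varphi_1=\varphi_0+\arctan w$ with $0<w<1/\beta_{\max}$. Step 3 applies to this pair, and

$$\log\tau_{j,\ell}=-m\log(1+w^2)-\int_{\rho_0}^{\rho_1}\lambda(2^j\rho)\frac{d\rho}\rho+2m\log(1-w\beta_\ell).$$

These numbers form $J$ translates of a single set of $L$ distinct points. The shift between translates $j$ and $j+1$ is

$$\Delta_j=\int_{\rho_0}^{\rho_1}\big[\lambda(2^{j+1}\rho)-\lambda(2^j\rho)\big]\frac{d\rho}\rho.$$

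Since $\lambda(2t)-\lambda(t)=1/(4t)+O(t)$, we have $\Delta_0>\dots>\Delta_{J-2}>0$, provided that $\rho_*$ was chosen small enough.

The width of each translate is $2m\log\frac{1-w\beta_{\min}}{1-w\beta_{\max}}$. It increases strictly from $0$ to $\infty$ with $w$. When it equals $\Delta_{J-2}$, exactly two of the $JL$ numbers coincide: the largest of translate $J-1$ and the smallest of translate $J-2$. They exchange their order at this value of $w$, so $\mathcal V(\tau)$ changes sign. Since $\mathcal V(n)$ does not depend on $w$, Eq. (3) holds on one side. ∎

### A.4 Proofs of Sect. 4

#### A.4.1 Proof of Proposition 4.1

Write $x=P_a^{-1/2}\xi$. Under $\theta_0$, the vector $\xi$ follows the standard Gaussian law $\gamma$ on $H$. We have $z_i=W_i\xi$ for linear maps with $\|W_i\|\le C$. Under $\theta_0+h$, the law of $\xi$ is $\mu\propto e^{-V}\gamma$, where $V=Mh\cdot\phi^e$. Let $F(\xi)$ be a component of $M\,\mathbb E_\epsilon\phi^e(x+\sigma\epsilon)$.

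**Step 1: a coupling.** We have $\|\nabla F\|^2\le C(M+\|\xi\|^2)$ and $\|\nabla V\|^2\le C\|h\|^2(M+\|\xi\|^2)$. For small $h$, the law $\mu$ has Gaussian tails, and (F2) gives

$$W_2^2(\mu,\gamma)\le C\|h\|^2\big(M+W_2^2(\mu,\gamma)\big).$$

So there is a coupling of $\xi\sim\gamma$ and $\xi'\sim\mu$ with $\mathbb E\|\xi-\xi'\|^2\le\eta^2M$, where $\eta=C\|h\|\le1$.

**Step 2: continuity of the gradients.** For any pair with $\xi\sim\gamma$ and $\mathbb E\|\xi-\xi'\|^2\le\eta^2M$, we claim that

$$\mathbb E\|\nabla F(\xi)-\nabla F(\xi')\|^2\le C\eta M. \tag{11}$$

This is clear for quadratic $F$. For a mean modulus, $\nabla F=\mathbb E_\epsilon\operatorname{Re}W_i^*\operatorname{sg}(W_i\xi+\sigma z_i(\epsilon))$. The bound $|\operatorname{sg}z-\operatorname{sg}z'|\le2\min(1,|z-z'|/|z|)$ gives

$$|\operatorname{sg}z-\operatorname{sg}z'|^2\le4\cdot\mathbf 1_{|z|^2\le\eta}+4|z-z'|^2/\eta.$$

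Each coordinate $z$ of $W_i\xi+\sigma z_i(\epsilon)$ is circular Gaussian with variance at least $v_i\ge c$. Thus $\mathbb P(|z|^2\le\eta)\le C\eta$. Summing over pixels and using Jensen's inequality proves Eq. (11). The case $\sigma=0$ gives the same bound for $V$, with an additional factor $\|h\|^2$.

**Step 3: interpolation.** For an independent $\zeta\sim\gamma$, write $\xi_t=e^{-t}\xi+\sqrt{1-e^{-2t}}\,\zeta$, and define $\xi_t'$ from $\xi'$ with the same $\zeta$. The generator of this interpolation is $\Delta-\xi\cdot\nabla$. Integration by parts gives $\mathbb E_\mu[\Delta f-\xi\cdot\nabla f]=\mathbb E_\mu[\nabla V\cdot\nabla f]$. Integrating the derivative of $t\mapsto\mathbb EF(\xi'_t)$, we get

$$\mathbb E_\mu F-\mathbb E_\gamma F=-\int_0^\infty e^{-t}\,\mathbb E\big[\nabla V(\xi')\cdot\nabla F(\xi_t')\big]\,dt.$$

The Gaussian covariance identity reads

$$\operatorname{Cov}_\gamma(V,F)=\int_0^\infty e^{-t}\,\mathbb E\big[\nabla V(\xi)\cdot\nabla F(\xi_t)\big]\,dt.$$

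Step 2 applies to $(\xi,\xi')$ and to $(\xi_t,\xi_t')$. By the Cauchy–Schwarz inequality, the two expectations under the integrals differ by at most $C\|h\|\sqrt\eta\,M$. Since $\operatorname{Cov}_\gamma(V,F)/M$ is the corresponding component of $D_\sigma h$, dividing by $M$ concludes the proof. ∎

#### A.4.2 Proof of Theorem 4.2

By Prop. 3.2, it suffices to treat the general case. Take $\theta_0$ and $\sigma_1$ from Prop. 3.1. The matrices $D_0$ and $D_{\sigma_1}$ are bounded by Lemma A.1, and their determinants stay away from zero. Their singular values are therefore at least some $c_1>0$.

**Item 1.** For $s>0$, let $\theta_1=\theta_0+s(0,\mathbf 1)$. For $\mathbf u$ on the unit sphere of $\mathb R^{2N}$, define

$$f_\sigma(\mathbf u)=\Psi_\sigma(\theta_1)-\Psi_\sigma(\theta_1+s\mathbf u).$$

For small $s$, both parameters lie in $\Theta_+$. By Prop. 4.1, $f_\sigma(\mathbf u)=sD_\sigma\mathbf u+O(s^{3/2})$ for $\sigma\in\{0,\sigma_1\}$. We fix $s$, independently of $M$, so that this remainder has norm at most $c_1s/2$.

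For these two values of $\sigma$, the straight homotopy from $f_\sigma$ to $sD_\sigma$ avoids zero. Hence $f_0/\|f_0\|$ has Brouwer degree $+1$, and $f_{\sigma_1}/\|f_{\sigma_1}\|$ has degree $-1$. The map $(\sigma,\mathbf u)\mapsto f_\sigma(\mathbf u)$ is continuous and the degree is a homotopy invariant. So $f_\sigma(\mathbf u)=0$ for some $\sigma\in(0,\sigma_1)$ and some $\mathbf u$. For this same $\mathbf u$, we have $\|f_0(\mathbf u)\|\ge c_1s/2$.

The noise shifts each $\mathbb ES_i$ by an amount that does not depend on the texture. It shifts each $\mathbb EA_i$ by at most $C\sigma$. Thus $\|f_\sigma-f_0\|\le C\sigma$, and $\sigma\ge\sigma_0$ for some $\sigma_0>0$ independent of $M$.

We now rescale. If $x\sim p_{(a,b)}$, then $x/\sigma\sim p_{(\sigma^2a,\sigma b)}$, and $x/\sigma+\epsilon=(x+\sigma\epsilon)/\sigma$. Let $\theta,\theta'$ be the rescaled versions of $\theta_1$ and $\theta_1+s\mathbf u$. They lie in a fixed compact set $\Theta\subset\Theta_+$, because $\sigma\in[\sigma_0,\sigma_1]$. By homogeneity of $S_i$ and $A_i$,

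$$\Psi_1(\theta)=\Psi_1(\theta'),\qquad\|\Psi_0(\theta)-\Psi_0(\theta')\|\ge c.$$

The $C_{ij}$ have mean zero under both parameters, which proves item 1.

**Item 2.** The vectors $\phi(x'+\epsilon)$ and $\phi(y)$ have the same mean, which we call $\bar\phi$. By Lemma A.1, their variances are $O(1/M)$, so $\mathbb E\,\mathcal L(x')\le C/M$. The second claim follows from item 1, Lemma A.1 with $\sigma=0$, and Chebyshev's inequality.

**Item 3.** Under either parameter, $\sqrt M\|\phi(y)-\bar\phi\|\le C$ with probability at least $1/2$. The two laws of $\sqrt M(\phi(y)-\bar\phi)+\eta\zeta$ therefore dominate $4c_\eta$ times the uniform law on the unit ball, for some $c_\eta>0$.

At each point of this ball, the value of the estimator is at distance at least $c/2$ from one of the two clean means. For one parameter, this happens on at least half of the ball, hence with probability at least $2c_\eta$. Finally, $\phi(x_0)$ is within $c/4$ of its mean with probability $1-O(1/M)$. ∎

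#### A.4.3 Proof of Proposition 4.3

Choose a compact convex set $\Theta'\subset\Theta_+$ that contains $\Theta$. We also require it to contain the points obtained by rounding the coordinates of $\theta\in\Theta$ down to multiples of $\kappa$, for all small $\kappa$. This is possible because admissibility is an open condition and rounding preserves $b\ge0$. By Lemma A.1, both $\Psi_0$ and $M^{-1}\log\mathcal Z_\theta$ are $C$-Lipschitz on $\Theta'$.

**Step 1: tests.** Let $\theta,\theta'\in\Theta'$ satisfy $\|\Psi_0(\theta)-\Psi_0(\theta')\|\ge\eta/4$. Constants in this step may depend on $\eta$. For some $i$, the two laws of $z_i(x_0)[0]$ differ by at least $c$ in their first or second absolute moment. These laws are symmetric and have bounded fourth moments.

Laws with a given bound on the fourth moment form a weakly compact set, on which the two lower moments are continuous. By compactness and uniqueness of characteristic functions, there is $t\in\mathbb C$ with $|t|\le C$ at which the two expectations of $\cos\operatorname{Re}(\bar t\,z_i(x_0)[0])$ differ by at least $c$.

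The Gaussian noise multiplies both expectations by the same factor, which is bounded below. By Lemma A.1, thresholding $\langle\cos\operatorname{Re}(\bar t\,z_i(y))\rangle$ distinguishes $\theta$ from $\theta'$ with both error probabilities at most $2e^{-cM}$. Applying the Cauchy–Schwarz inequality on each of the two decision regions gives

$$\int_H\sqrt{q_\theta q_{\theta'}}\,dy\le Ce^{-cM}. \tag{12}$$

**Step 2: brackets.** Let $\theta'$ be $\hat\theta$ rounded down to the grid of mesh $\kappa$. All components of $\phi^e$ are nonnegative, so $p_{\hat\theta}\le e^{C\kappa M}p_{\theta'}$ pointwise. If $\theta$ is the true parameter, it follows that

$$q_\theta(y)\le q_{\hat\theta}(y)\le e^{C\kappa M}q_{\theta'}(y).$$

Suppose that $\|\Psi_0(\hat\theta)-\Psi_0(\theta)\|\ge\eta/2$. For small $\kappa$, the pair $(\theta,\theta')$ then satisfies the assumption of Step 1. For each fixed grid point of this kind, Markov's inequality and Eq. (12) give

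$$\mathbb P_\theta\big(q_\theta(y)\le e^{C\kappa M}q_{\theta'}(y)\big)\le Ce^{(C\kappa/2-c)M}.$$

Fix $\kappa$ so that the exponent is negative. The number of grid points does not depend on $M$. A union bound shows that $\|\Psi_0(\hat\theta)-\Psi_0(\theta)\|<\eta/2$ with probability tending to one, uniformly in $\theta\in\Theta$.

Finally, $\hat\phi=(\Psi_0(\hat\theta),0)$, and Lemma A.1 shows that $\phi(x_0)$ is within $\eta/2$ of $(\Psi_0(\theta),0)$ with probability $1-O(1/M)$. ∎
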